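# Subsampling Markov Chain Monte Carlo with Shared Latent Variables: Total Variation Guarantees and the Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Langevin dynamics with Gibbs updates (SGLD–Gibbs) fits latent variable models using one minibatch per iteration. Its tuning rules rest on weak scaling limits, which assume a fixed dimension and one private latent variable per observation, and which bound neither the error nor the mixing time. We prove finite-sample total variation bounds for the joint posterior of the parameter and all latent variables. The latent variables may be shared arbitrarily, and the posterior need not be nearly Gaussian. From a warm start, the whole trajectory of the tuned algorithm is close to that of an exactly posterior-invariant chain. With $n$ observations, $d$ parameters, a fixed batch size and sub-Gaussian scores, the error after burn-in is of order $d\sqrt{\tau/n}$ up to logarithms, where $\tau$ is the relaxation time of a full-data Langevin-within-Gibbs sampler. A lower bound shows that the resulting critical dimension, $d\asymp\sqrt n$, is sharp. We apply the results to logistic matrix factorization, crossed random effects and a singular mixture.

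## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD; Welling & Teh, 2011) is a standard method for approximate Bayesian inference with large datasets. Prominent applications, such as topic models (Patterson & Teh, 2013) and matrix factorization (Ahn et al., 2015), involve latent variables. SGLD–Gibbs refreshes the latent variables attached to a minibatch and then takes an SGLD step with that minibatch. At step sizes large enough to mix in a few epochs, the minibatch noise is as large as the injected noise. The tuning therefore determines whether the output represents the posterior.

Wang & Huggins (2026) derive a tuning rule from a scaling limit, building on Negrea et al. (2023). They leave open models whose latent variables are shared between observations, naming matrix factorization and mixed-effects models. A weak limit also leaves two basic questions unanswered: how close is the output to the posterior after a given number of epochs, and how many parameters can the method handle?

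We answer these questions for the tuning that targets the posterior.

1. For any latent dependence structure, tuned SGLD–Gibbs is a small perturbation of an exact MCMC algorithm, in total variation on path space. It inherits the mixing bounds of a full-data Langevin-within-Gibbs sampler (Theorem 3.1).
2. The error vanishes in well-conditioned models when $d^2/n\to0$. In a two-level Gaussian model, one epoch started at the exact posterior gives error tending to one when $d^2/n\to\infty$ (Theorem 3.4).
3. For logistic regression with sparse crossed random effects, an explicit tuning gives error $O((d+\log n)/\sqrt n)$ after $O(\log n)$ epochs from a polynomially warm start (Corollary 4.1).

### 1.1 Related Work and Alternative Approaches

Matching the preconditioner to the gradient covariance goes back to Ahn et al. (2012) and Mandt et al. (2017). Negrea et al. (2023) justify it by a scaling limit, and point out that their mixing-time predictions are heuristic. Wang et al. (2025) quantify the error of such limits, and Wang, Ding & Huggins (2026) study discrete-time proxies.

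The closest finite-sample results have no persistent latent state. Cheng et al. (2019) adapt the one-step argument of Zhai (2018) to obtain Wasserstein bounds under strong convexity. For state-dependent noise they require a normalized step size $\delta\ll d^{-7}$, whereas our condition is $\delta\ll d^{-2}$. Das et al. (2023) obtain total variation bounds for covariance-corrected SGLD from a central limit theorem within each minibatch. Our argument allows batch size one even when the gradient noise is as large as the injected noise. Paulin & Whalley (2026) bound the Wasserstein bias of uncorrected SGLD.

Ascolani, Roberts & Zanella (2024) compare exact Metropolis-within-Gibbs schemes with the Gibbs sampler. Such comparisons do not apply directly here. SGLD–Gibbs does not preserve the posterior, and its two updates are coupled through the minibatch.

## 2 Preliminaries and Problem Setup

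### 2.1 Latent Variable Models

Given data $X$, write the posterior of $\theta\in\mathbb R^d$ and a latent configuration $z$ in a Polish space as
$$\pi(d\theta,dz)\propto\exp\Big\{\sum_{i=1}^n\ell_i(\theta,z)\Big\}\,d\theta\,\nu(dz).$$
Here $\ell_i$ is the $i$th complete-data log-likelihood term plus $n^{-1}\log\pi_0(\theta)$, where $\pi_0$ is the prior. The measure $\nu$ collects the factors that do not involve $\theta$. Each $\ell_i$ may depend on all of $z$, and $\nu$ need not be a product. We call the latent variables *private* if $z=(z_1,\dots,z_n)$, $\nu$ is a product, and $\ell_i$ depends on $z$ only through $z_i$.

### 2.2 SGLD with Gibbs Updates

A minibatch $I$ consists of $b$ independent uniform indices from $\{1,\dots,n\}$. For each $I$, let $P_I$ be any Markov kernel that leaves $\theta$ unchanged and preserves $\pi$. Gibbs and Metropolis updates of the latent variables touched by $I$ are examples.

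One iteration draws $I$, replaces $z$ by $z'$ using $P_I$, and sets
$$\theta'=\theta+\frac h{2b}\,\Gamma\sum_{i\in I}\nabla\ell_i(\theta,z')+\sqrt{h/\beta}\;\Gamma^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I_d),\tag{1}$$
where $\Gamma$ is positive definite. We denote this kernel by $K$. A run of $k$ iterations lasts $t=kb/n$ epochs.

### 2.3 Uncertainty Quantification

Fix $w\in(0,1)$. Unless stated otherwise, we take
$$h=4wb/n,\qquad\beta=n/(1-w).\tag{2}$$
Wang & Huggins (2026) recommend (2), with $\Gamma^{-1}$ equal to the covariance of the complete-data score. For fixed $d$, private latent variables and exact conditional draws, they obtain an Ornstein–Uhlenbeck limit whose stationary covariance is the Bernstein–von Mises covariance. We compare the algorithm with $\pi$ itself.

## 3 Main Results

We first define the error and mixing parameters and state the main theorem. We then bound these parameters and show that the dependence on dimension is sharp. The smoothness assumption and all proofs are in the appendices.

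### 3.1 Error parameters and relaxation times

Define the whitened scores, their mean and their empirical covariance by
$$g_i=\Gamma^{1/2}\nabla\ell_i(\theta,z),\qquad \bar g=\frac1n\sum_i g_i,\qquad\Sigma=\frac1n\sum_i(g_i-\bar g)(g_i-\bar g)^\top.$$
Fix $L\ge1$, $R\ge\sqrt d$ and $\rho\ge0$. Assumption A.1 bounds the Hessians of the $\ell_i$ in terms of $L$ and $R$, for $z$ in a set $\mathcal Z_0$. The *good set* $G$ consists of those $(\theta,z)$ with $z\in\mathcal Z_0$ and
$$\sqrt n\,|\bar g|\le R,\quad \max_i|g_i|\le R,\quad\sup_{|e|=1}\frac1n\sum_i(e\cdot g_i)^4\le L,\quad\|\Sigma-I_d\|\le\rho.\tag{3}$$
Matrix norms are operator norms. Set
$$\varepsilon=R^2\sqrt{b/n}+\rho R,\qquad p=\pi(G^c)+e^{-R^2}.$$

We measure mixing in the coordinate $u=\sqrt n\,\Gamma^{-1/2}\theta$, and write $U(u,z)=-\sum_i\ell_i(\theta,z)$. For $\Phi(x)=x^2$ or $\Phi(x)=x\log x$, let
$$\operatorname{Ent}(f)=\pi(\Phi(f))-\Phi(\pi(f)),\qquad \mathcal F(f)=\pi\big(\Phi''(f)|\nabla_uf|^2\big),$$
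$$\mathcal D(f)=\operatorname{Ent}(f)-\mathbb E_I\operatorname{Ent}(P_I^*f),$$
where $P_I^*$ is the adjoint in $L^2(\pi)$. Thus $\mathcal F$ is the dissipation rate of the full-data Langevin diffusion in $u$, and $\mathcal D\ge0$ is the dissipation in one latent update. Consider the inequality
$$\operatorname{Ent}(f)\le\tau\Big\{\mathcal F(f)+\frac nb\,\mathcal D(f)\Big\}\tag{4}$$
over densities $f$ that lie between positive constants and are $C^1$ in $u$ with bounded gradient. Let $\tau\in[1,\infty]$ be the least valid constant for $\Phi(x)=x^2$, and $\tau_{\rm ent}\in[1,\infty]$ the least for $\Phi(x)=x\log x$.

These constants do not involve stochastic gradients. Suppose the $P_I$ are Gibbs updates and the conditionals $\pi(u\mid z)$ have bounded Poincaré constants. Then $\tau$ is at most a constant times the relaxation time of the Gibbs sampler that makes the same latent updates and redraws $\theta\mid z$ exactly, at rate one per epoch.

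### 3.2 Joint total variation bound for global and latent parameters

**Theorem 3.1.** *Let Assumption A.1 hold. There are $c,C>0$, depending only on $L$ and $w$, such that the following holds when $\varepsilon\le c$. Let $\mu$ be an initial law with $\|d\mu/d\pi\|_{L^2(\pi)}\le W$, let $k\ge1$, and put $t=kb/n$.*

*(a) There is a $\pi$-invariant Markov kernel $\widetilde K$, independent of $\mu$ and $k$, such that the laws of $(\theta_j,z_j)_{j\le k}$ under $K$ and $\widetilde K$ differ in total variation by at most*
$$C\varepsilon\sqrt t+CkW\sqrt p.$$

*(b) In terms of the relaxation time,*
$$d_{\rm TV}(\mu K^k,\pi)\le CWe^{-ct/\tau}+C\varepsilon\sqrt\tau+CkW\sqrt p.$$

*(c) In terms of the entropy constant,*
$$d_{\rm TV}(\mu K^k,\pi)\le C\sqrt{\log W}\,e^{-ct/\tau_{\rm ent}}+C\varepsilon\sqrt t+CkW\sqrt p.$$

Part (a) requires no mixing assumption. In part (b), the bias $\varepsilon\sqrt\tau$ does not grow with the length of the run. The last term accounts for leaving the good set, and is exponentially small in $R^2$ in our applications. Part (c) shortens the burn-in from order $\tau\log W$ to order $\tau_{\rm ent}\log\log W$. The number of latent variables does not appear.

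### 3.3 Parameter tuning and uncertainty quantification

Shared latent variables make the observations dependent, but often leave the complete-data scores independent. This is enough to control the good set.

**Proposition 3.2.** *Let $(\theta,z,X)$ be drawn from the Bayesian model. Suppose that, given $\theta$, the scores $s_i=\nabla\ell_i-n^{-1}\nabla\log\pi_0$ are independent and centered, with average covariance $\widetilde I(\theta)$, and satisfy $\mathbb E[e^{(v\cdot s_i)^2/K_0^2}\mid\theta]\le2$ for all unit vectors $v$.*

*There is $C_0=C_0(K_0)$ with the following property. Let $\Lambda\ge\log n$ and $R_0^2=C_0(d+\Lambda)\le\sqrt n$. With probability at least $1-e^{-\Lambda}$ over $X$, the posterior gives probability at least $1-e^{-\Lambda}$ to the event that*
$$\Big|\frac1{\sqrt n}\sum_i s_i\Big|\le R_0,\qquad\max_i|s_i|\le R_0,\qquad\sup_{|e|=1}\frac1n\sum_i(e\cdot s_i)^4\le C_0,$$
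*and the empirical covariance of the $s_i$ is within $R_0/\sqrt n$ of $\widetilde I(\theta)$.*

Suppose in addition that $\|\Gamma\|=O(1)$ and that Assumption A.1 holds with $L=O(1)$ and $R\asymp R_0$. Suppose also that, outside posterior probability $e^{-\Lambda}$, we have $z\in\mathcal Z_0$, $|\nabla\log\pi_0|=O(R_0\sqrt n)$ and $\|\Gamma^{-1}-\widetilde I(\theta)\|=O(R_0/\sqrt n)$. The last condition is the usual accuracy of a plug-in estimate. Then
$$\varepsilon=O\big((d+\Lambda)\sqrt{b/n}\big),\qquad p=O(e^{-\Lambda}).\tag{5}$$
In particular, the preconditioner needs no correction for dependence between observations.

The next result bounds $\tau$ using the marginal posterior and the latent updates at fixed $\theta$.

**Proposition 3.3.** *Let $e^{-V(u)}$ be the marginal posterior density. Suppose that $\|\nabla_u^2U\|\le L$ everywhere and that $V+L|u|^2/2$ is finite and convex. For either choice of $\Phi$, suppose that*

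- *$\operatorname{Ent}(f)\le\kappa\,\mathcal F(f)$ for functions of $u$ alone, and*
- *$\mathbb E\operatorname{Ent}(f\mid u)\le\tau_0\,(n/b)\,\mathcal D(f)$ for all $f$.*

*Then (4) holds with constant $\max\{2\kappa,(1+8\kappa L)\tau_0\}$.*

For private latent variables with exact draws, $\tau_0\le2$ by Shearer's inequality and its variance analogue, since each index is refreshed with probability at least $b/(2n)$. If $V$ is $m$-strongly convex, then $\kappa\le1/(2m)$ for both choices of $\Phi$. Theorem 3.1 then proves relaxation in $O(1+1/m)$ epochs, in agreement with the heuristic of Negrea et al. (2023).

A warm start can be built from a pilot estimate $\tilde u$. Under Proposition 3.3, draw $u\sim\mathcal N(\tilde u,I_d/(2L))$ and $z\sim\pi(\cdot\mid u)$. If $\hat u$ is the marginal mode, we may take
$$\log W=\tfrac d2\log(4e\kappa L)+L|\tilde u-\hat u|^2.\tag{6}$$
For bounded $\kappa$, $L$ and $\|\Gamma^{-1}\|$, a pilot error of $O(\sqrt{d/n})$ in $\theta$ gives $\log W=O(d)$. Taking $\Lambda\asymp d+\log n$ in (5) absorbs this. An approximate initial draw of $z$ adds only its total variation error.

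### 3.4 The critical dimension

**Theorem 3.4.** *Consider $z_i\sim\mathcal N(\theta,I_d)$ and $X_i\mid z_i\sim\mathcal N(z_i,I_d)$, with a flat prior. Run (1) for one epoch from $\pi$, with exact Gibbs draws and*
$$b=1,\qquad\Gamma=I_d,\qquad h=2\gamma/n,\qquad h/\beta=\sigma^2/n^2,$$
*where $\gamma>0$ and $\sigma\ge0$ are fixed.*

*(a) If the data follow the model, the tuning is (2), and $d^2/n\to0$, then $d_{\rm TV}(\pi K^n,\pi)\to0$ in probability.*

*(b) If the data follow the model and $d^2/n\to\infty$, then for every $(\gamma,\sigma)$ the total variation distance between the law of $\theta_n$ and the marginal posterior tends to one in probability.*

*(c) If all $X_i=0$ and $d^2/n\to\infty$, then $d_{\rm TV}(\pi K^n,\pi)\to1$ for every $(\gamma,\sigma)$.*

Parts (a) and (b) use the recommended population preconditioner. In (c), the posterior mean of the empirical score covariance is a multiple of $I_d$. So the failure for the joint posterior persists when this matrix has no sampling error. The fluctuations of the latent variables alone cause it.

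### 3.5 Proof sketch of Theorem 3.1

We split the parameter update into a stochastic gradient move and a Gaussian move, with step size $\delta\asymp b/n$. The first move displaces a typical point by about $\sqrt{\delta d}$. We show that it displaces the *distribution* $\pi(\cdot\mid z)$ by only $O(\delta\varepsilon)$ on the good set.

Undoing this displacement with a transport map, and replacing the Gaussian move by a Langevin diffusion, gives an exactly invariant kernel. The Gaussian noise hides both changes at a cost of $O(\delta\varepsilon^2)$ in $\chi^2$ divergence.

The corrected gradient move cannot increase the divergence from $\pi$, provided the minibatch is treated as part of the state. This handles the dependence between the latent update and the gradient. The other two moves contract the divergence by (4).

## 4 Examples

### 4.1 Logistic matrix factorization and crossed random effects

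Let $x_i\sim\mathcal N(0,I_d)$, $\theta\sim\mathcal N(0,I_d/d)$, latent effects $\alpha$, and standard logistic errors $e_i$ be independent. We observe $x_i$ and the sign of the utility
$$y_i^*=x_i\cdot\theta+m_i(\alpha)+e_i.$$
Take $z=(\alpha,y^*)$. In matrix factorization, $m_i(\alpha)$ is the inner product of a row factor and a column factor.

In a *crossed design of degree $\Delta$*, $\alpha$ is standard Gaussian and $m_i(\alpha)=\sum_{j\in S_i}\alpha_j$. Here $1\le|S_i|\le\Delta$, and each $j$ lies in between one and $\Delta$ of the sets $S_i$. For such designs, let $P_i$ redraw the block $B_i$ consisting of $\alpha_{S_i}$ and all utilities that involve these effects. The block has at most $\Delta+\Delta^2$ coordinates.

**Corollary 4.1.** *Use (2) with $b=1$ and $\Gamma=3I_d$. Let $\Lambda\ge8\log(nW)$ satisfy $(d+\Lambda)^2/n\to0$, and let $k\le e^{\Lambda/4}$.*

*(a) For arbitrary functions $m_i$, any prior on $\alpha$ and any invariant latent updates, with probability tending to one the trajectory is within $C(d+\Lambda)\sqrt{t/n}+C/n$ of an exactly posterior-invariant chain.*

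*(b) For a crossed design and any $\zeta>0$, there is $C=C(w,\Delta,\zeta)$ such that, for large $n$ and with probability at least $1-\zeta$,*
$$d_{\rm TV}(\mu K^k,\pi)\le C\,\frac{d+\Lambda}{\sqrt n}\qquad\text{whenever }t\ge C\log(nW).$$

### 4.2 A singular Gaussian mixture

Fit $X_i\mid z_i\sim\mathcal N(z_i\theta,1)$, with uniform signs $z_i$ and a flat prior, to standard normal data. The Fisher information vanishes at the true value $\theta=0$. The posterior has width $n^{-1/4}$ and a quartic limiting log density, and the Ornstein–Uhlenbeck limit has no stationary law.

**Corollary 4.2.** *Use (2) with $b=1$, $\Gamma=1$, exact Gibbs draws and $W\le n$. After $O_P(\sqrt n\log n)$ epochs, and for all later $k\le n^3$,*
$$d_{\rm TV}(\mu K^k,\pi)=O_P(n^{-1/4}\log^{3/2}n).$$

## 5 Discussion and Future Work

The rule (2) was derived to match a Gaussian covariance in fixed dimension. Our results show that it reproduces the full joint posterior, including with shared latent variables and in some singular models. They also identify $\sqrt n$ as the dimension beyond which no such general guarantee is possible.

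Several limitations remain. We require a warm start, positive injected noise, and Hessian bounds uniform in $\theta$ for typical $z$. We do not bound $\tau$ for matrix factorization, where the full-data sampler may itself mix slowly. The sandwich and bagged-posterior tunings have other targets and are not covered. Finally, low-dimensional marginals may remain accurate when $d\gg\sqrt n$, and finding their critical dimension is a natural next problem.

## A Preliminaries for Proof of Main Result

### A.1 Assumptions

**Assumption A.1.** Each $\ell_i$ is measurable and $C^3$ in $\theta$, and $\pi(|\theta|)<\infty$. For each $z$ in a measurable set $\mathcal Z_0$, there are positive semidefinite matrices $H_i=H_i(z)$ such that, for all $\theta$,
$$-H_i\preceq\Gamma^{1/2}\nabla^2\ell_i(\theta,z)\Gamma^{1/2}\preceq H_i,\qquad \operatorname{tr}H_i\le R^2,\qquad\bar H:=\frac1n\sum_iH_i\preceq LI_d.$$

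No bound on third derivatives is required.

### A.2 Technical Lemmas

**Lemma A.2** (Ambrosio et al., 2008, Proposition 8.1.8). *Let $(m_s)_{s\in[0,1]}$ be a weakly continuous curve of probability measures on $\mathbb R^d$ solving $\partial_sm_s+\nabla\cdot(v_sm_s)=0$. Suppose $v$ is $C^1$ and $\int_0^1\int|v_s|\,dm_s\,ds<\infty$. Then the flow of $v$ exists on $[0,1]$ from $m_0$-almost every point, and transports $m_0$ to $m_s$.*

**Lemma A.3.** *Let $Q_s$ be the semigroup of $du=-\nabla U(u)\,ds+\sqrt2\,dB$, where $\|\nabla^2U\|\le L$ and $e^{-U}$ is integrable. Let $f$ lie between positive constants and let $\eta>0$. Then $Q_\eta f$ is $C^1$, with gradient bounded in terms of $L$, $\eta$ and $\|f\|_\infty$. Moreover, with respect to the invariant law,*
$$\operatorname{Ent}(f)-\operatorname{Ent}(Q_\eta f)\ge\eta e^{-2L\eta}\mathcal F(Q_\eta f).$$

*Proof.* We use three standard facts (Bakry et al., 2014): the regularity statement, the identity $\operatorname{Ent}(f)-\operatorname{Ent}(Q_\eta f)=\int_0^\eta\mathcal F(Q_sf)\,ds$, and the bound $|\nabla Q_sg|\le e^{Ls}Q_s|\nabla g|$. Since $(x,y)\mapsto\Phi''(x)y^2$ is convex, the last bound and Jensen's inequality give $\mathcal F(Q_\eta f)\le e^{2L\eta}\mathcal F(Q_sf)$ for $0<s\le\eta$. ∎

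Finally, if $B$ is symmetric and $-A\preceq B\preceq A$, then $B=A^{1/2}DA^{1/2}$ for some $D$ with $\|D\|\le1$. Hence
$$|e^\top Bx|\le(e^\top Ae)^{1/2}\|A\|^{1/2}|x|.\tag{A.1}$$

## B Proof of Main Theorem

### B.1 Overview

Part 1 constructs the transport map. It follows the one-step viewpoint of Zhai (2018) and Cheng et al. (2019), and bounds a velocity field given by a conditional expectation, as in Bonis (2020). Part 2 defines the exact chain and absorbs the correction into a Girsanov drift, a device of Arnaudon et al. (2006). Part 3 proves that the exact chain mixes. Part 4 concludes with an $L^2$ perturbation argument in the spirit of Negrea & Rosenthal (2021).

### B.2 Notation

Constants depend only on $L$ and $w$, and $\varepsilon$ is taken sufficiently small. Derivatives are in $u$, and we suppress the refreshed value of $z$. Put
$$\delta=2wb/n,\qquad\eta=(1-w)\delta,\qquad a_I(u)=\frac{2w}{\sqrt n}\sum_{i\in I}\{g_i(u)-\bar g(u)\}.$$
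Since $\nabla U=-\sqrt n\,\bar g$, the update (1) becomes
$$y=u+a_I(u)-w\delta\nabla U(u),\qquad u'=y-\eta\nabla U(u)+\sqrt{2\eta}\,\xi.\tag{B.1}$$
For $z\in\mathcal Z_0$, the matrix $\nabla g_i$ is symmetric and lies between $\pm H_i/\sqrt n$, so $\|\nabla^2U\|\le L$. We repeatedly use $R\ge1$ and $\sqrt\delta R^2\le\sqrt2\,\varepsilon$.

### B.3 Part 1: Transporting the gradient move back to the posterior

**Lemma B.1.** *There are maps $M_z:\mathbb R^d\to\mathbb R^d$, jointly measurable, with the following property for almost every $z\in\mathcal Z_0$. If $u\sim\pi(\cdot\mid z)$ is independent of $I$ and $y$ is given by (B.1), then $\tilde y=M_z(y)$ has law $\pi(\cdot\mid z)$. Almost surely,*
$$|\tilde y-y|\le C\delta\varepsilon\qquad\text{whenever }(\tilde y,z)\in G.$$

*Proof.* **Step 1: Interpolation.** For $s\in[0,1]$, let
$$T_{s,I}(u)=u+sa_I(u)-s^2w\delta\nabla U(u).$$
Both $\nabla a_I$ and $\nabla T_{s,I}-I_d$ lie between $\pm A_I$, where
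$$A_I=\delta\Big(\frac1b\sum_{i\in I}H_i+2\bar H\Big),\qquad\operatorname{tr}A_I\le3\delta R^2\le\tfrac12,\qquad\mathbb EA_I\preceq3\delta LI_d.$$
Thus $T_{s,I}$ is a $C^2$ diffeomorphism with a $2$-Lipschitz inverse, and $|\log\det\nabla T_{s,I}|\le6\delta R^2$.

Let $m_s$ be the law of $T_{s,I}(u)$. For a point $y$, write $u_I=T_{s,I}^{-1}(y)$ and
$$\omega=\frac{e^{U(y)-U(u_I)}}{\det\nabla T_{s,I}(u_I)}.$$
By change of variables, $m_s$ has density $\pi(y\mid z)\,\mathbb E\omega$. It solves the continuity equation with velocity
$$v_s(y)=\frac{\mathbb E\big[\omega\{a_I(u_I)-2sw\delta\nabla U(u_I)\}\big]}{\mathbb E\omega},\tag{B.2}$$
which is the conditional mean of $\partial_sT_{s,I}(u)$ given $T_{s,I}(u)=y$. Here and in Steps 2–4, expectations and norms $\|\cdot\|_r$ are over $I$ alone.

The field $v$ is $C^1$. It is integrable because $a_I$ and $\nabla U$ grow at most linearly and $\pi(\cdot\mid z)$ has a first moment. So Lemma A.2 applies.

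**Step 2: Moments near the good set.** Fix $y$ within distance one of a point $u_0$ with $(u_0,z)\in G$. By (A.1), for any unit vector $e$,
$$|e\cdot\{g_i(y)-g_i(u_0)\}|\le(e^\top H_ie)^{1/2}R/\sqrt n.$$
This is at most $\varepsilon$ for each $i$, and its root mean square over $i$ is at most $CR/\sqrt n$. Therefore (3) holds at $y$ with $R,L,\rho$ replaced by $CR$, $C$ and $\rho+CR/\sqrt n$.

Put $a=a_I(y)$, $q=\nabla U(y)$ and $N=1+|a|/(\sqrt\delta R)$. Then $|q|\le CR$. The vector $a$ is a sum of $b$ independent centered vectors of norm at most $CR/\sqrt n$. Hence
$$\mathbb Ea=0,\quad\mathbb Eaa^\top=2w\delta\Sigma(y),\quad\|e\cdot a\|_4\le C\sqrt\delta,\quad\mathbb E\exp(N^2/C)\le2.\tag{B.3}$$
The third bound follows by expanding the fourth moment. The fourth follows from $\mathbb E|a|\le C\sqrt\delta R$ and the bounded differences inequality.

**Step 3: The weight.** Since the inverse of $T_{s,I}$ is $2$-Lipschitz,
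$$|u_I-y|\le2|T_{s,I}(y)-y|\le C\sqrt\delta RN.\tag{B.4}$$
Since $T_{s,I}-\mathrm{id}$ is $3\delta R^2$-Lipschitz,
$$|y-u_I-sa|\le\delta|q|+3\delta R^2|u_I-y|\le C\delta RN.$$
Taylor's formula for $U$ and the determinant bound now give
$$\log\omega=s\,q\cdot a+O(\delta R^2N^2).$$
In particular, $|\log\omega|\le C\varepsilon N^2$, so $\|\exp|\log\omega|\,\|_4\le C$ by (B.3). Write $\omega=1+s\,q\cdot a+r$. Then
$$|r|\le C\{(q\cdot a)^2+\delta R^2N^4\}\exp|\log\omega|.$$
The term in braces has $L^2$ norm at most $C\delta R^2$. Hölder's inequality gives $\|r\|_{4/3}\le C\delta R^2$. Consequently $\mathbb E\omega=1+O(\delta R^2)\ge1/2$.

**Step 4: Cancellation.** We estimate three contributions to the numerator of (B.2), in the direction of a unit vector $e$. First, $|\mathbb E[r\,e\cdot a]|\le\|r\|_{4/3}\|e\cdot a\|_4$, so
$$\mathbb E[\omega\,e\cdot a]=2sw\delta\,e^\top\Sigma(y)q+O(\delta^{3/2}R^2).$$
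Second, (A.1) and (B.4) give
$$\big|\mathbb E[\omega\,e\cdot\{a_I(u_I)-a\}]\big|\le\|\omega\|_4\,(\mathbb E\,e^\top A_Ie)^{1/2}\sqrt{3\delta}R\,\big\||u_I-y|\big\|_4\le C\delta^{3/2}R^2.$$
Third, by (B.4) and the estimate of $\mathbb E\omega$,
$$2sw\delta\,\mathbb E[\omega\,e\cdot\nabla U(u_I)]=2sw\delta\,e\cdot q+O(\delta^2R^3+\delta^{3/2}R).$$
The leading terms cancel up to the covariance mismatch. Therefore
$$|v_s(y)|\le C\delta\|\Sigma(y)-I_d\|\,|q|+C\delta^{3/2}R^2\le C\delta\varepsilon.$$

**Step 5: The map.** A flow line starting in the good set has speed at most $C\delta\varepsilon<1$ while it stays within distance one of its origin. It therefore never leaves that ball, and its total displacement is at most $C\delta\varepsilon$.

The time-one flow is injective and transports $m_0=\pi(\cdot\mid z)$ to $m_1$. Let $M_z$ be its inverse on its range, and the identity elsewhere. This map is obtained by solving the differential equation backward, so it is jointly measurable because $v$ is. ∎

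### B.4 Part 2: The exact chain

Define one step of $\widetilde K$ as follows.

1. Draw $I$ and apply $P_I$.
2. Compute $y$ from (B.1) and set $\tilde y=M_z(y)$.
3. Run the Langevin diffusion for $U(\cdot,z)$ from $\tilde y$ for time $\eta$.

If the refreshed $z$ is outside $\mathcal Z_0$, instead draw $\tilde y\sim\pi(\cdot\mid z)$ in step 2 and skip step 3.

Each $P_I$ preserves $\pi$. So, starting from $\pi$, the state after step 1 has law $\pi$ and is independent of $I$. By Lemma B.1, $(\tilde y,z)\sim\pi$. Step 3 also preserves $\pi$. Thus $\widetilde K$ is $\pi$-invariant.

Call a step *good* if the refreshed state is in $G$, $|a_I(u)|\le C\sqrt\delta R^2$, and $|\tilde y-y|\le C\delta\varepsilon$. By (B.3) and Lemma B.1, a step started from $\pi$ is bad with probability at most $2p$. By Cauchy–Schwarz, a step started from a law with density $f$ satisfies
$$\mathbb P(\text{bad})\le\|f\|_{L^2(\pi)}\sqrt{2p}.\tag{B.5}$$

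Let $\widehat K$ perform steps 1 and 2, then finish as in (B.1) if the step is good, and as in $\widetilde K$ otherwise. The chains $K$ and $\widehat K$ can be coupled to agree until the first bad step.

**Lemma B.2.** *From any initial state, the laws of $k$ steps of $\widehat K$ and $\widetilde K$, including the variables drawn in steps 1 and 2, satisfy*
$$1+\chi^2(\widehat{\mathbb P}\,\|\,\widetilde{\mathbb P})\le\exp(Ck\delta\varepsilon^2).$$

*Proof.* By successive conditioning, it suffices to treat the last move of a good step. Let $\mathbb P_1$ be the law of
$$Y_s=\tilde y+\frac s\eta(y-\tilde y)-s\nabla U(u)+\sqrt2B_s,\qquad0\le s\le\eta.$$
Then $Y_\eta$ has the law of $u'$ in (B.1). Let $\mathbb P_2$ be the law of the Langevin diffusion from $\tilde y$. The difference of the drifts is
$$D_s=\frac{y-\tilde y}\eta+\nabla U(Y_s)-\nabla U(u).$$
On a good step, $|Y_s-u|\le C\varepsilon+\sqrt2|B_s|$, so $|D_s|\le C(\varepsilon+|B_s|)$.

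Both drifts are Lipschitz. Girsanov's theorem gives $d\mathbb P_1/d\mathbb P_2=\exp(Z+\langle Z\rangle/2)$, where $Z=2^{-1/2}\int_0^\eta D_s\cdot dB_s$. By Cauchy–Schwarz and $\mathbb E_1\exp(2Z-2\langle Z\rangle)\le1$,
$$1+\chi^2(\mathbb P_1\|\mathbb P_2)\le\big(\mathbb E_1e^{3\langle Z\rangle}\big)^{1/2}\le e^{C\delta\varepsilon^2}\Big(\mathbb E\exp\Big\{C\int_0^\eta|B_s|^2ds\Big\}\Big)^{1/2}.$$
Jensen's inequality in $s$ bounds the last expectation by $(1-2C\eta^2)^{-d/2}\le e^{C'\delta^2d}$. Finally, $\delta d\le\delta R^4\le2\varepsilon^2$, and passing from paths to endpoints cannot increase $\chi^2$. ∎

### B.5 Part 3: Mixing of the exact chain

Let $f_j$ be the density after $j$ steps of $\widetilde K$. Suppose first that $f_0$ lies between positive constants. After step 1, the pair consisting of the state and $I$ has density $P_I^*f_j$ relative to the product of $\pi$ and the minibatch law. Its $\Phi$-entropy is
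$$E_j=\operatorname{Ent}(f_j)-\mathcal D(f_j).$$
Step 2 is a Markov kernel taking that product law to $\pi$. By data processing, the entropy after step 2 is at most $E_j$.

Apply Lemma A.3 for each $z\in\mathcal Z_0$. For other $z$, the density $f_{j+1}$ is constant in $u$ and contributes nothing to $\mathcal F$. Thus $f_{j+1}$ is admissible in (4), and
$$\operatorname{Ent}(f_{j+1})\le E_j-c\delta\mathcal F(f_{j+1}).$$
Write $\tau_\Phi$ for $\tau$ or $\tau_{\rm ent}$, as appropriate. Subtracting $\mathcal D(f_{j+1})$ and using (4) gives
$$E_{j+1}\le E_j-\frac{cb}{n\tau_\Phi}\operatorname{Ent}(f_{j+1})\le E_j-\frac{cb}{n\tau_\Phi}E_{j+1}.$$
Since $\operatorname{Ent}(f_k)\le E_{k-1}$, iteration yields
$$\operatorname{Ent}(f_k)\le Ce^{-ct/\tau_\Phi}\operatorname{Ent}(f_0).\tag{B.6}$$
This extends to every density $f_0\in L^2(\pi)$ by approximation.

### B.6 Part 4: Conclusion

**Proof of (a).** Lemma B.2, the bound $\mathrm{KL}\le\log(1+\chi^2)$ and Pinsker's inequality show that $\widehat{\mathbb P}$ and $\widetilde{\mathbb P}$ are within $C\varepsilon\sqrt t$ in total variation. Under $\widetilde K$, all densities have $L^2$ norm at most $W$. So by (B.5), a bad step occurs with probability at most $kW\sqrt{2p}$. Under $\widehat K$, this probability is larger by at most $C\varepsilon\sqrt t$. Coupling $K$ with $\widehat K$ proves (a).

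**Proof of (c).** Combine (a) with (B.6), Pinsker's inequality and $\mathrm{KL}(\mu\|\pi)\le2\log W$.

**Proof of (b).** We may assume $\tau\varepsilon^2$ is small, since the claim is otherwise trivial. By (B.6), we can choose $m=\lceil C\tau n/b\rceil$ so that $m$ steps of $\widetilde K$ contract $\|f-1\|_{L^2(\pi)}$ by a factor of four.

For $j\le m$, Lemma B.2 bounds $\chi^2(\widehat K^j(x,\cdot)\|\widetilde K^j(x,\cdot))$ by $a_0^2:=C\tau\varepsilon^2\le1/16$, uniformly in $x$. Cauchy–Schwarz gives
$$|(\widehat K^j-\widetilde K^j)\varphi|^2\le a_0^2\,\widetilde K^j(\varphi^2).$$
Integrating against $\pi$ shows that $\widehat K^j-\widetilde K^j$, and hence its adjoint, has norm at most $a_0$ on $L^2(\pi)$.

Let $\hat f_k$ be the density of $\mu\widehat K^k$, and put $x_k=\|\hat f_k-1\|_{L^2(\pi)}$. Then
$$x_{k+m}\le\tfrac14x_k+a_0(1+x_k)\le\tfrac12x_k+a_0,\qquad x_{k+j}\le2x_k+a_0\quad(j\le m).$$
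Therefore $x_k\le CWe^{-ct/\tau}+C\varepsilon\sqrt\tau$. In particular, $\|\hat f_k\|_{L^2(\pi)}\le CW$ for all $k$. By (B.5), $K$ and $\widehat K$ separate within $k$ steps with probability at most $CkW\sqrt p$. This proves (b). ∎

## C Proofs of the Remaining Results

### C.1 Proposition 3.2

A posterior draw of $(\theta,z)$, together with $X$, has the same law as the generating triple. By Markov's inequality, it suffices to bound the failure probability under that law by $e^{-2\Lambda}$.

Condition on $\theta$, fix a unit vector $e$, and let $x=C(d+\Lambda)$. The sub-Gaussian tail bound and Bernstein's inequality show that each of
$$\Big|\frac1{\sqrt n}\sum_ie\cdot s_i\Big|\le C\sqrt x,\quad|e\cdot s_i|\le C\sqrt x,\quad\Big|\frac1n\sum_i(e\cdot s_i)^2-e^\top\widetilde I(\theta)e\Big|\le C\sqrt{x/n}$$
fails with probability at most $2\exp(-x)$.

The variables $|e\cdot s_i|$ are stochastically dominated by $C(1+|\xi_i|)$, with $\xi_i$ independent standard normals. The $\ell^4$ norm is $1$-Lipschitz, and $\mathbb E\|\xi\|_{\ell^4}\le(3n)^{1/4}$. Gaussian concentration therefore gives
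$$\Big\{\sum_i(e\cdot s_i)^4\Big\}^{1/4}\le C(n^{1/4}+\sqrt x)\le Cn^{1/4}$$
outside probability $\exp(-x)$.

Take a union bound over $i$ and over a $1/4$-net of the sphere of size at most $9^d$. Each quantity is a seminorm or a quadratic form in $e$, so the bounds extend to the sphere at the cost of a factor of two. Centering changes the empirical covariance by at most $Cx/n$. ∎

### C.2 Proposition 3.3 and the warm start

We use the two-scale method of Grunewald et al. (2009). Smoothness of $U$ and semiconvexity of $V$ give, for every vector $x$,
$$\mathbb E[e^{-x\cdot\nabla U}\mid u]\le e^{L|x|^2/2+V(u)-V(u+x)}\le e^{L|x|^2-x\cdot\nabla V(u)}.$$
Thus, given $u$, the vector $\nabla U$ is sub-Gaussian with variance proxy $2L$. These exponential moments also justify differentiating $\bar f(u)=\mathbb E[f\mid u]$ under the integral:
$$\nabla\bar f=\mathbb E[\nabla f\mid u]-\operatorname{Cov}(f,\nabla U\mid u).$$
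Cauchy–Schwarz for $\Phi(x)=x^2$, and the variational formula for entropy for $\Phi(x)=x\log x$, give
$$\Phi''(\bar f)\,|\operatorname{Cov}(f,\nabla U\mid u)|^2\le4L\operatorname{Ent}(f\mid u).$$
By Jensen's inequality, $\mathcal F(\bar f)\le2\mathcal F(f)+8L\,\mathbb E\operatorname{Ent}(f\mid u)$. Hence
$$\operatorname{Ent}(f)=\operatorname{Ent}(\bar f)+\mathbb E\operatorname{Ent}(f\mid u)\le2\kappa\mathcal F(f)+(1+8\kappa L)\,\mathbb E\operatorname{Ent}(f\mid u),$$
which proves the proposition.

For (6), the marginal inequality implies $\operatorname{Cov}(u)\preceq2\kappa I_d$. Since Gaussians maximize entropy, the marginal density at its mode is at least $e^{-d/2}$ times the maximum of the $\mathcal N(0,2\kappa I_d)$ density. Also $\nabla^2V\preceq LI_d$, so
$$V(u)-V(\hat u)\le L|u-\tilde u|^2+L|\tilde u-\hat u|^2.$$
Together these give $d\mu/d\pi\le(4e\kappa L)^{d/2}e^{L|\tilde u-\hat u|^2}$. ∎

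### C.3 Theorem 3.4

Under $\pi$, we have $\theta\sim\mathcal N(\bar X,2I_d/n)$ and, independently given $\theta$, $z_i\sim\mathcal N((\theta+X_i)/2,I_d/2)$.

**(a)** After averaging over the data, the scores $z_i-\theta$ of a posterior draw are independent standard Gaussian vectors. So the proof of Proposition 3.2 applies, with $\Lambda=4\log n$. Assumption A.1 holds with $H_i=I_d$. Theorem 3.1(a) bounds the error by $C(d+\log n)/\sqrt n$ with probability tending to one.

**A variance test.** Let $\vartheta,Y_1,\dots,Y_n\in\mathbb R^d$ be such that the $d$ coordinate vectors in $\mathbb R^{n+1}$ are i.i.d. centered Gaussian. For one coordinate, write
$$\operatorname{Var}\vartheta=v,\qquad\operatorname{Cov}(Y,\vartheta)=\psi/\sqrt n,\qquad\operatorname{Cov}Y=S.$$
Suppose $v\asymp1$, $\|S\|=O(1)$, $\operatorname{tr}S=sn+O(1)$ and $|\psi|^2\ge cn$. Define
$$T=\sum_i(Y_i\cdot\vartheta)^2/|\vartheta|^2.$$
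Given $\vartheta$, the vector $(Y_i\cdot\vartheta/|\vartheta|)_i$ is Gaussian with mean $\psi|\vartheta|/(v\sqrt n)$ and covariance $S-\psi\psi^\top/(nv)$. Since $|\psi|^2/(nv)\le\|S\|$,
$$T=sn+\frac{|\psi|^2|\vartheta|^2}{nv^2}+O_P(\sqrt n+\sqrt d).$$
If $d/\sqrt n\to\infty$, then $T>sn+c'd$ with probability tending to one. The same event has vanishing probability when $T\sim s\chi^2_{n-1}$.

To apply this test, condition on the minibatch indices. With $r=1-\gamma/(2n)$, the algorithm satisfies
$$\theta_{j+1}=r\theta_j+\frac\gamma n\Big(\frac{X_{I_j}}2+\epsilon_j\Big)+\frac\sigma n\xi_j,\qquad\epsilon_j\sim\mathcal N(0,I_d/2).$$
Let $\Pi$ be the centering projection on $\mathbb R^n$.

**(b)** Take $Y_i=X_i-\bar X$ and $\vartheta=\sqrt n(\theta_n-\bar X)$. Then $S=2\Pi$ and $\psi=\gamma\Pi q$, where $q_i=\sum_{j:I_j=i}r^{n-1-j}$. Unvisited indices have $q_i=0$, and visited indices have $q_i\ge r^n$.

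With probability tending to one, both groups have size proportional to $n$, and the squared visit counts sum to at most $3n$. Hence $|\psi|^2\ge cn$ and $2r^{2n}\le v\le C$. For an exact posterior draw, $\vartheta$ is independent of $Y$, so $T\sim2\chi^2_{n-1}$.

The two joint laws of $(X,\theta)$ thus have distance tending to one. Their $X$-marginals agree, so the expected conditional distance tends to one.

**(c)** Take $Y_i=z_i-\bar z$ at time $n$, and $\vartheta=\sqrt n\,\theta_n$. In each coordinate, $2r^{2j}/n\le\operatorname{Var}\theta_j\le C/n$ for $j\le n$.

We can write $z_i=\theta_{j(i)}/2+\epsilon^{(i)}$, where $j(i)$ is the time of the last visit to $i$, or zero if there is none. The $\epsilon^{(i)}$ are i.i.d. $\mathcal N(0,I_d/2)$, and $\epsilon^{(i)}$ is independent of $\theta_{j(i)}$. Thus $v\asymp1$, $\|S\|=O(1)$ and $\operatorname{tr}S=n/2+O(1)$.

Here $\psi=\Pi q$ with $q_i=n\operatorname{Cov}(z_i,\theta_n)$. Unvisited indices have $q_i=r^n$. An index last visited at time $j\le n/2$ has
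$$q_i=\frac n2r^{n-j}\operatorname{Var}\theta_j+\frac\gamma2r^{n-1-j}\ge r^n\Big(r^j+\frac\gamma2\Big)\ge r^n\Big(1+\frac\gamma4\Big).$$
The proportions of these two groups tend in probability to $e^{-1}$ and $e^{-1/2}-e^{-1}$. So $|\psi|^2\ge cn$. Under $\pi$, we have $T\sim\frac12\chi^2_{n-1}$, and the test applies. ∎

### C.4 Corollary 4.1

The scores $s_i=x_i\tanh(e_i/2)$ are independent, centered and sub-Gaussian. Their covariance is $I_d/3$, because $\tanh(e_i/2)$ is uniform on $(-1,1)$.

Take $H_i=\frac32x_ix_i^\top+\frac{3d}nI_d$. The proof of Proposition 3.2, applied to the $x_i$, verifies Assumption A.1 for all $z$ with probability tending to one. The prior gradient has norm $d|\theta|\le C\sqrt d\,R_0$ outside probability $e^{-2\Lambda}$. So (5) holds and $kW\sqrt p\le C/n$. This proves (a).

For (b), it remains to bound $\tau_0$ and $\kappa$ in Proposition 3.3 for $\Phi(x)=x^2$. The posterior of $(\theta,\alpha)$ is log-concave, so $V$ is convex by Prékopa's theorem.

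**The latent updates.** Ascolani, Lavenant & Zanella (2024) show that if the Hessian of a potential lies between the identity and $\kappa_0$ times the identity, then
$$\operatorname{Ent}(f)\le\kappa_0\sum_j\mathbb E\operatorname{Ent}(f\mid\alpha_{-j})$$
for relative entropy. The variance version follows by linearization. This applies to $\pi(\alpha\mid\theta)$ with $\kappa_0=1+\Delta^2/4$.

Fix $\theta$ and a function $f(\alpha,y^*)$. Put $\bar f=\mathbb E[f\mid\alpha]$ and $f_i=\mathbb E[f\mid z_{B_i^c}]$. The function $\mathbb E[f_i\mid\alpha]$ does not depend on $\alpha_{S_i}$. So for $j\in S_i$,
$$\mathbb E\operatorname{Var}(\bar f\mid\alpha_{-j})\le\mathbb E(\bar f-\mathbb E[f_i\mid\alpha])^2\le\mathbb E(f-f_i)^2.$$
The utilities are independent given $\alpha$, and $y_i^*$ belongs to $B_i$. The Efron–Stein inequality therefore gives $\mathbb E\operatorname{Var}(f\mid\alpha)\le\sum_i\mathbb E(f-f_i)^2$. Adding these bounds and integrating over $\theta$ yields $\tau_0\le1+\Delta\kappa_0$.

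**The marginal posterior.** Let $\psi_i=x_i\cdot\theta+m_i(\alpha)$, and consider the convex set $A=\{(\theta,\alpha):\sum_i\psi_i^2\le Bn\}$. Under the generating law, $\mathbb E\psi_i^2\le1+\Delta$. So for $B$ large, $\pi(A)\ge1/2$ with probability at least $1-\zeta/2$.

With probability tending to one, every vector $v$ satisfies
$$\sum_i(x_i\cdot v)^2\ge n|v|^2/2,\qquad\sum_i(x_i\cdot v)^4\le Cn|v|^4.$$
By Cauchy–Schwarz, there is a constant $c_1>0$ such that deleting any $c_1n$ indices leaves at least $n|v|^2/4$ in the first sum. On $A$, all but $c_1n$ indices have $\psi_i^2\le B/c_1$, and at these indices the logistic curvature is bounded below.

Hence, for a sufficiently small $c_2>0$, the Hessian of the negative log posterior on $A$, in direction $(v,a)$, is at least
$$c_2\big(n|v|^2/8-\Delta^2|a|^2\big)+|a|^2\ge c\,(n|v|^2+|a|^2).$$
The restriction to $A$ is thus strongly log-concave in $(u,\alpha)$ and has a bounded Poincaré constant. By Milman (2009), two log-concave measures within total variation distance $1/2$ have Poincaré constants within a universal factor of each other. Therefore $\kappa\le C$, and so $\tau\le C$. Theorem 3.1(b) completes the proof. ∎

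### C.5 Corollary 4.2

As a function of $\theta$, the marginal potential is $n\theta^2/2-\sum_i\log\cosh(X_i\theta)$. Its second derivative is
$$n-\sum_iX_i^2+\sum_iX_i^2\tanh^2(X_i\theta)\ge-A\sqrt n+cn\min(\theta^2,1),$$
with probability tending to one, where $A=O_P(1)$.

In the coordinate $n^{1/4}\theta$, the second derivative is at least $-A$ everywhere, and at least one outside an interval of length $O_P(1)$. The potential is therefore an $O_P(1)$ bounded perturbation of a $1/2$-strongly convex function. The Bakry–Émery and Holley–Stroock theorems (Bakry et al., 2014) give a log-Sobolev constant $O_P(1)$ in this coordinate. Thus $\kappa=O_P(\sqrt n)$ in the coordinate $u=\sqrt n\,\theta$. Proposition 3.3, with $\tau_0\le2$, gives $\tau=O_P(\sqrt n)$.

Here $H_i=1$, $g_i=z_iX_i-\theta$, and
$$\Sigma=\frac1n\sum_iX_i^2-(\theta+\bar g)^2.$$
Under $\pi$, the variable $\sqrt n\,\bar g$ is standard normal. By symmetry and the log-Sobolev inequality, $\theta^2\le O_P(\log n/\sqrt n)$ outside posterior probability $n^{-10}$. So (3) holds with $L=O(1)$, $R^2=C\log n$ and $\rho=O_P(\log n/\sqrt n)$, and $p=O(n^{-10})$.

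It follows that $\varepsilon=O_P(\log^{3/2}n/\sqrt n)$ and $kW\sqrt p=O(1/n)$. Theorem 3.1(b) gives the result. ∎
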